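# QUASI-POLYNOMIAL BOUNDS ON FAITHFUL ONE-STEP DATALOG PROGRAMS FOR FIXED-DEPTH MULTI-CHAIN MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Multi-Chain (MC) model of depth $L$ fills a missing table cell by thresholding a weighted count of paths of length at most $L$. For a fixed database schema and depth, the known extraction algorithm returns an equivalent rule set of size polynomial in the *cutoff* $C$, which bounds how far the model needs to count. These rules contain disjunctions. We study what happens with Datalog rules with inequalities, applied in one step and without auxiliary predicates. If $L\ge3$ and some path schema of length $L$ has a sufficiently large cutoff $C$, every faithful program has $2^{\Omega(\log^{L-2}C)}$ rules, however long its rules are. Polynomial size is therefore impossible from depth four on. The bound persists for sound programs that only have to reproduce predictions whose score exceeds the threshold by a fixed factor $A>1$. For that task we prove an upper bound with a matching exponent. For exact faithfulness, we construct programs of size quasi-polynomial in $C$ for every fixed schema and depth, whereas multiplying out the disjunctions gives exponential size.

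## 1 INTRODUCTION

Missing cells in a table can often be inferred from other rows. When a learned model makes such inferences in a sensitive application, its users may want a set of rules that behaves exactly like the model on every database. Such a set is called *faithful*. Whether it can serve as an explanation depends on how many rules it has.

Faithful extraction was studied for Neural-LP (Yang et al., 2017) by Tena Cucala et al. (2022), and for DRUM (Sadeghian et al., 2019) by Wang et al. (2024). The paper *Faithful Rule Learning for Tabular Data Cell Completion* (Anonymous, n.d.), which we call the MC paper, extends this work to tables of any arity. For a fixed schema and depth, its Theorem 4.4 gives a faithful rule set of size polynomial in the cutoff $C$.

The extracted *multichain rules* go beyond Datalog as the MC paper defines it. To say that two paths are different, they use a disjunction of inequalities. Figure 1 shows why: two paths from a person to a country may differ in the colleague or in the employer. Multiplying out the disjunctions for $C$ paths of length $L$ gives $(L-1)^{\binom C2}$ Datalog rules. We ask how much of this growth is necessary.

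| Database | First path | Second path |
|---|---|---|
| 1 | *Ida, Ben, CERN, Switzerland* | *Ida, **Lea**, CERN, Switzerland* |
| 2 | *Ida, Ben, CERN, Switzerland* | *Ida, Ben, **ETH**, Switzerland* |

Figure 1: Two ways of having two paths of the form person, colleague, employer, country.

We prove three results about one-step Datalog programs with inequalities. (i) Every model of depth $L\ge3$ that has a length-$L$ path schema with large cutoff $C$ needs $2^{\Omega(\log^{L-2}C)}$ rules, even if predictions within a constant factor of the threshold may be omitted (Section 3). (ii) When such omissions are allowed, the worst-case bound is tight up to a constant factor in the exponent, including its dependence on the number and arity of the tables (Section 4). (iii) For a fixed schema and depth, exact faithfulness is possible in quasi-polynomial size (Section 5). Appendix A discusses related work, and Appendix B contains the proofs.

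## 2 BACKGROUND

**Databases and Paths.** The database schema has predicates $P_1,\dots,P_\delta$, with arities between $2$ and a maximum $\nu$. An incomplete fact $F$ over $P_h$ has a null in one position $t$ and constants $c_s$ in the positions $s\ne t$. It is stored using an input predicate $P_h^t$. We write $F[c]$ for its completion by $c$.

A *step* is a triple $(P,p,q)$, where $p\ne q$ are positions of $P$. It leads from $u$ to $v$ if some complete $P$-fact has $u$ in position $p$ and $v$ in position $q$. There are $\kappa=\sum_k|P_k|(|P_k|-1)$ steps. A *path schema* $\omega$ is a sequence of steps. A sequence of constants $u_0,\dots,u_{|\omega|}$ is a path *matching* $\omega$ if the $i$-th step leads from $u_{i-1}$ to $u_i$ for each $i$. Let $\#_\omega(u,v)$ count these paths from $u$ to $v$. For the empty schema, the count is $1$ if $u=v$ and $0$ otherwise.

**MC Models.** We use the description in Lemma 3.4 and Corollary C.1 of the MC paper. An MC model of depth $L$ has a threshold $\beta\ge0$. For each $(h,t)$, it assigns a weight $\mathrm{wt}(\omega)\ge0$ to each path schema of length at most $L$. It predicts $F[c]$ exactly when

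$$\mathrm{score}(F,c)=\sum_{s\ne t}\ \sum_{|\omega|\le L}\mathrm{wt}(\omega)\,\#_\omega(c_s,c)>\beta .$$

A schema of length at least $2$ and positive weight has *cutoff* $\lfloor\beta/\mathrm{wt}(\omega)\rfloor+1$. That many matching paths suffice for a prediction.

One example is the rank-one model whose parameters are $1$ on all steps and $0$ on the empty step, with $\beta=C-1$. Each schema of length $L$ has weight $1$ and cutoff $C$, and shorter schemas have weight $0$. We call this the *uniform model*.

**Datalog.** As in Section 2 of the MC paper, a rule has a head atom and a body that is a conjunction of atoms and inequalities. A *program* is a finite set of rules over the predicates $P_h$ and $P_h^t$. It is applied once to the input, with variables ranging over the input's constants. Its *size* is its total number of symbols. A rule is *sound* for a model if, on every database, it derives only facts that the model predicts.

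**Definition 2.1.** Let $A\ge1$. A program is *$A$-faithful* to a model if its rules are sound and, on every database, it derives each $F[c]$ with $\mathrm{score}(F,c)>A\beta$.

Thus $1$-faithful means faithful, and a faithful program is $A$-faithful for every $A$. Logarithms are binary unless a base is shown, and $C\ge2$ is an integer. Implicit constants depend only on $L$ and $A$.

## 3 LOWER BOUND ON THE NUMBER OF RULES

This section states the lower bound and describes the databases behind it. The bound applies to every model that gives a sufficiently small positive weight to a schema of full length.

### 3.1 STATEMENT

**Theorem 3.1.** *For all $L\ge3$ and $A\ge1$ there are $\gamma>0$ and $C_0$ with the following property. Take an MC model of depth $L$ and a pair $(h,t)$. Let $\Omega_0$ be a nonempty set of schemas of length $L$, each with positive weight and cutoff at least $C$, and put $g=(|P_h|-1)|\Omega_0|$. If $C\ge\max\{C_0,g^3\}$, then every $A$-faithful program has at least*

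$$2^{\gamma\, g\log^{L-2}C}$$

*rules.*

For $L\ge4$ this exceeds every polynomial in $C$, already for one binary predicate. Hence no extraction algorithm can meet the bound of Theorem 4.4 of the MC paper while returning Datalog rules.

### 3.2 HARD DATABASES

Put $r=L-1$, $M=\lceil16Ar^2\rceil$ and $n=\lfloor\frac12\log_M C\rfloor$. A *type* is a triple $\tau=(s,\omega,\alpha)$, where $s\ne t$ is a position of $P_h$, $\omega\in\Omega_0$, and $\alpha$ is a vector of $r$ nonnegative integers with sum $n$. There are $T=g\binom{n+r-1}{r-1}$ types. Put $q_0=\lceil44A\rceil$ and $k=\lfloor T/q_0\rfloor$.

We have $k\le C^{1/3}(n+1)^{r-1}$ and $M^n\le C^{1/2}$. A sufficiently large $C_0$ therefore ensures $k\ge1$ and $kM^n\le C-1$. Every $\omega\in\Omega_0$ satisfies $\beta/\mathrm{wt}(\omega)\ge C-1$, so $0<\mathrm{wt}(\omega)M^n\le\beta/k$. We can thus choose a positive integer $m_\omega$ with

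$$A\beta/k<\mathrm{wt}(\omega)\,m_\omega M^n\le2A\beta/k. \tag{1}$$

Fix an incomplete fact $F$ for $(h,t)$ with distinct constants $c_s$. Fix further distinct constants $c,f_1,\dots,f_L$. The *block* of type $\tau=(s,\omega,\alpha)$ has layers $B_0^\tau=\{c_s\}$ and $B_L^\tau=\{c\}$, and inner layers $B_1^\tau,\dots,B_r^\tau$ of sizes

$$m_\omega M^{\alpha_1},\ M^{\alpha_2},\ \dots,\ M^{\alpha_r}.$$

The inner layers consist of fresh constants. Let $(P,p,q)$ be the $i$-th step of $\omega$. For all $u\in B_{i-1}^\tau$ and $v\in B_i^\tau$, the block contains the $P$-fact with $u$ in position $p$, $v$ in position $q$, and $f_i$ elsewhere. For a set $S$ of types, the database $\mathcal D_S$ consists of $F$ and the blocks of the types in $S$.

**Lemma 3.2.** *Let $S$ and $S'$ be sets of $k$ types. On $\mathcal D_S$ we have $\mathrm{score}(F,c)>A\beta$. If $|S\cap S'|\le k/(8A)$, then no sound rule that avoids the constants of $\mathcal D_S$ and $\mathcal D_{S'}$ derives $F[c]$ on both databases.*

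Intuitively, a rule that fires on two databases also fires on their product. Its inequalities survive if we shrink each layer of a product of two blocks to the smaller of its two factors. Blocks with different proportions then lose most of their paths. In Figure 1, the widths $(2,1)$ and $(1,2)$ shrink to $(1,1)$.

## 4 MATCHING UPPER BOUND WITH A MARGIN

We now show that Theorem 3.1 is tight when $A>1$. We first reduce rule construction to a problem about layered graphs, which Section 5 uses as well.

### 4.1 PATTERNS

A *layered graph* $G$ has disjoint finite layers $V_1,\dots,V_r$, and each edge goes from a layer to the next one. Let $N(G)$ be the number of paths from $V_1$ to $V_r$.

**Definition 4.1.** A *pattern* is a layered graph whose vertices are variables, together with inequalities between variables of the same layer. A *match* in a layered graph is a map that preserves layers and edges and satisfies the inequalities. A pattern *certifies* $n$ if every graph $H$ that it matches has $N(H)\ge n$.

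Fix $(h,t)$. A *channel* is a pair $\chi=(s,\omega)$ with $s\ne t$ and $\mathrm{wt}(\chi):=\mathrm{wt}(\omega)>0$. There are $O((\nu-1)\kappa^L)$ channels. A channel is *long* if $|\omega|\ge2$ and *short* otherwise. Given a database, $F$ and $c$, its *count* is $\#_\omega(c_s,c)$.

The count of a short channel is $0$ or $1$. The count of a long channel is $N(G_\chi)$ for the following graph $G_\chi$. It has $|\omega|-1$ layers, each a copy of the constants, and the inner steps of $\omega$ give its edges. We restrict the first layer to constants reached from $c_s$ by the first step, and the last layer to constants from which the last step leads to $c$.

**Lemma 4.2.** *Give each long channel a pattern $Q_\chi$ certifying $n_\chi$, and each short channel a number $n_\chi\in\{0,1\}$. If $\sum_\chi\mathrm{wt}(\chi)n_\chi>\beta$, there is a sound rule that derives $F[c]$ whenever each $Q_\chi$ matches $G_\chi$ and each short channel has count at least $n_\chi$. Its size is polynomial in $\kappa$ and the sizes of the patterns.*

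### 4.2 NEARLY REGULAR PIECES

For $0<\varepsilon\le1$, the *$\varepsilon$-grid* consists of the integers $\lceil(1+\varepsilon)^j\rceil$ with $j\ge0$. It has $O(\varepsilon^{-1}\log m)$ values up to $m\ge2$. Rounding a positive integer $d$ down to the grid gives a value $a$ with $a\le d\le(1+\varepsilon)a$.

Let patterns $Q^{\mathbf a}$ be indexed by vectors $\mathbf a=(a_1,\dots,a_{r-1})$ of grid values. Their *join* is their disjoint union with the following inequalities added. For $\mathbf a\ne\mathbf a'$, let $i$ be the last index with $a_i\ne a_i'$. Every layer-$i$ variable of $Q^{\mathbf a}$ is made unequal to every layer-$i$ variable of $Q^{\mathbf a'}$.

**Lemma 4.3.** *Let $G$ have $r$ layers of at most $m$ vertices each. It has subgraphs $G^{\mathbf a}$, indexed by vectors of $\varepsilon$-grid values up to $m$, such that:*

1. *$N(G)=\sum_{\mathbf a}N(G^{\mathbf a})$;*
2. *in $G^{\mathbf a}$, each vertex of layer $i<r$ has between $a_i$ and $(1+\varepsilon)a_i$ successors;*
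3. *if each $Q^{\mathbf a}$ matches $G^{\mathbf a}$, the join matches $G$.*

*Moreover, a join of patterns certifying numbers $n^{\mathbf a}$ certifies their sum.*

A single regular tree captures almost all paths of a piece. A rule then only has to say roughly how the score is divided among the pieces.

**Theorem 4.4.** *Fix $L\ge3$ and $A>1$. Every MC model of depth $L$ with all cutoffs at most $C$ has an $A$-faithful program of size $2^{O((\nu-1)\kappa^L\log^{L-2}C)}$.*

Applying Theorem 3.1 to the uniform model, a predicate of arity $\nu$ and all $\kappa^L$ schemas of length $L$ gives the following.

**Corollary 4.5.** *Fix $L\ge3$ and $A>1$, and let $C\ge\max\{C_0,((\nu-1)\kappa^L)^3\}$. In the worst case over MC models of depth $L$ with cutoffs at most $C$, the least number of rules in an $A$-faithful program is*

$$2^{\Theta((\nu-1)\kappa^L\log^{L-2}C)}.$$

*The lower bound holds already at rank one.*

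## 5 EXACTLY FAITHFUL PROGRAMS OF QUASI-POLYNOMIAL SIZE

Rounding degrees loses paths, and recording all degrees would take exponentially many rules. This section shows that inequalities inside a rule can recover the lost paths.

**Theorem 5.1.** *For every $L$ there is a constant $c_L$ such that every MC model of depth $L$ with all cutoffs at most $C$ has a faithful program of size $2^{O((\nu-1)\kappa^L\log^{c_L}C)}$. Each of its rules has size polynomial in $C$ and $\kappa$.*

Put $\lambda=\lceil\log C\rceil+1$ and $\mu=8\lambda$. The theorem follows from a statement about graphs.

**Proposition 5.2.** *Fix $r\ge1$. Every layered graph $G$ with $r$ layers of at most $C$ vertices has a pattern $Q(G)$ that matches $G$ and certifies $N(G)$. The pattern has $C^{O(1)}$ variables and is determined, up to renaming, by $\lambda^{O(1)}$ bits. The constants depend only on $r$.*

The idea is to record only how many vertices have a one in each binary digit of their rounding error. Small colouring gadgets force each vertex to have the degree that its digits claim. A match can defeat a gadget by using an additional vertex. We arrange that additional vertices bring more paths than defeated gadgets lose.

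### 5.1 LABELS AND THE DEGREE GADGET

While building a pattern for $G$, we give each variable an *intended image* in $G$. We also *name* certain subsets of the layers. A variable may carry one named set as its *label*, and this set must contain its intended image. The finished pattern obeys two conventions.

- **(N1)** For each named set $Z$, there are $|Z|$ pairwise unequal variables labelled $Z$.
- **(N2)** Variables of the same layer with disjoint labels are unequal.

Given a match in a graph $H$, let $Z^*$ be the set of images of the variables whose label is contained in $Z$. The map $Z\mapsto Z^*$ preserves inclusion and disjointness. For a named set $Z$, the *surplus* $\mathrm{sp}(Z)=|Z^*|-|Z|$ is nonnegative. If $Z\subseteq Z'$ and $Z$, $Z'$ and $Z'\setminus Z$ are named, then $|Z'^*|\ge|Z^*|+|Z'\setminus Z|$, and hence

$$\mathrm{sp}(Z)\le\mathrm{sp}(Z'). \tag{2}$$

The next lemma has two versions. In the *successor version*, $\deg_G$ and $\deg_H$ count all successors. In the *predecessor version* for a named set $U$, they count predecessors in $U$ and in $U^*$, respectively.

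**Lemma 5.3.** *Let $S$ be a nonempty named set of at most $C$ vertices, and let $d\ge1$ be an integer with $d\le\deg_G(v)\le(1+\theta)d$ on $S$. There is an indexed family of $O(\lambda^2)$ digit sets $D\subseteq S$, with weights $w_D\ge0$, such that*

$$\deg_G(v)=d+\sum_{D:\,v\in D}w_D\quad(v\in S),\qquad\sum_Dw_D\le\mu\theta d.$$

*There is also a gadget with $C^{O(1)}$ variables and $O(\lambda^2)$ named sets that is satisfied by its intended images. Apart from (N1) and (N2), it is determined by $O(\lambda)$ integers of size at most $C$. For a match in $H$ of any finished pattern containing the gadget, put $\mathrm{cl}(v)=d+\sum_{D:\,v\in D^*}w_D$. Then*

$$d\,\mathrm{sp}(S)\le\sum_{v\in S^*}\mathrm{cl}(v)-\sum_{v\in S}\deg_G(v)\le(1+\mu\theta)\,d\,\mathrm{sp}(S), \tag{3}$$

*and at most $\mu\,\mathrm{sp}(S)$ vertices $v\in S^*$ have $\deg_H(v)<\mathrm{cl}(v)$.*

We call $\mathrm{cl}(v)$ the *claimed degree*, and we call the exceptional vertices *overclaimed*.

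### 5.2 THE PATTERN

We define $Q(G)$ by induction on $r$. For $r=1$, it consists of $|V_1|$ pairwise unequal variables. For $r\ge2$, put $\eta=1/(2\mu^2)$, and let $n_0$ be the $r$-th power of the number of $\eta$-grid values up to $C$. Define

$$K_1=1,\qquad K_{i+1}=9n_0K_i^2,\qquad\varepsilon=\frac1{4\mu^2K_r^2}.$$

Both $n_0$ and $1/\varepsilon$ are $\lambda^{O(1)}$.

We split $G$ by Lemma 4.3, construct a pattern for each piece, and take the join. From now on, $G$ denotes one piece, so its out-degrees in layer $i<r$ lie in $[a_i,(1+\varepsilon)a_i]$. Delete the vertices that are unreachable from $V_1$. This changes neither $N(G)$ nor the remaining out-degrees. If nothing remains, use the empty pattern.

We partition layers $1,\dots,r-1$ into *cells* $U$, each with a positive number $b(U)$. Layer $1$ is a single cell with $b=1$. For a cell $U$ of layer $i\le r-2$, let $W_{U,d}$ contain the vertices of layer $i+1$ whose number of predecessors in $U$ is positive and rounds down to $d$ on the $\eta$-grid. Assign each vertex $v$ of layer $i+1$ to a pair $(U,d)$ that maximises $d\,b(U)$ subject to $v\in W_{U,d}$. The vertices assigned to $(U,d)$, if there are any, form a cell $U'\subseteq W_{U,d}$ with $b(U')=d\,b(U)$. Each layer has at most $n_0$ cells. By the choice of a maximiser, every cell $U'$ of layer $i+1$ and every pair $(U,d)$ satisfy

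$$U'\cap W_{U,d}\ne\emptyset\ \Longrightarrow\ d\,b(U)\le b(U'). \tag{4}$$

Name the cells, the sets $W_{U,d}$, and the set $W_{U,d}\setminus U'$ for each cell $U'$ arising from $(U,d)$. The pattern is built in five stages.

1. For each cell of each layer $i<r$, add the successor gadget with $d=a_i$ and $\theta=\varepsilon$.
2. For each nonempty $W_{U,d}$, add the predecessor gadget for $U$ with $\theta=\eta$.
3. Let $Z\subseteq V_i$ be a cell or a digit set from stage 1. Add the inductively defined pattern for the subgraph with layers $V_1,\dots,V_{i-1},Z$. Label its last-layer variables $Z$ and leave its other variables unlabelled. After doing this for every $Z$, add the variables required by (N1).
4. Process the layers from last to first. For each variable and each $W_{U,d}$ containing its label, attach $d$ new pairwise unequal predecessors labelled $U$.
5. Process the layers $i=1,\dots,r-1$ in order. Attach $a_i$ new pairwise unequal unlabelled successors to every variable of layer $i$. Finally, impose (N2).

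Stages 1 and 3 account for the exact number of paths. Stages 4 and 5 make additional vertices contribute paths. Stage 2 limits how many paths a match can route through overclaimed vertices.

## 6 LIMITATIONS AND FUTURE WORK

The lower bound concerns the one-step programs of the MC paper. It says nothing about programs that derive auxiliary facts in several rounds. It is also asymptotic, and it does not cover the depth-two models used in that paper's MC experiments.

For exact faithfulness, the optimal power of $\log C$ lies between $L-2$ and $c_L$, and the $c_L$ from our proof grows exponentially with $L$. In particular, we do not know whether depth three always admits faithful programs of polynomial size. Finally, Theorem 5.1 bounds the size of a program and makes no claim about the time needed to find it.

## REFERENCES

M. Abo Khamis, H. Q. Ngo, and D. Suciu. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? *PODS*, 2017.

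N. Alon, I. Newman, A. Shen, G. Tardos, and N. Vereshchagin. Partitioning multi-dimensional sets in a small number of "uniform" parts. *European Journal of Combinatorics*, 2007.

Anonymous. Faithful rule learning for tabular data cell completion. Manuscript, n.d.

P. Barceló, D. Figueira, and M. Romero. Boundedness of conjunctive regular path queries. arXiv:1904.00850, 2019.

A. Bonifati et al. Threshold queries in theory and in the wild. arXiv:2106.15703, 2021.

W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1981.

M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1976.

E. N. Gilbert. A comparison of signalling alphabets. *Bell System Technical Journal*, 1952.

P. Koutris, T. Milo, S. Roy, and D. Suciu. Answering conjunctive queries with inequalities. arXiv:1412.3869, 2014.

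G. D. Plotkin. A note on inductive generalization. *Machine Intelligence 5*, 1970.

A. Sadeghian, M. Armandpour, P. Ding, and D. Z. Wang. DRUM: End-to-end differentiable rule mining on knowledge graphs. *NeurIPS*, 2019.

B. ten Cate and V. Dalmau. The product homomorphism problem and applications. *ICDT*, 2015.

D. J. Tena Cucala, B. Cuenca Grau, and B. Motik. Faithful approaches to rule learning. *KR*, 2022.

X. Wang, D. J. Tena Cucala, B. Cuenca Grau, and I. Horrocks. Faithful rule extraction for differentiable rule learning models. *ICLR*, 2024.

F. Yang, Z. Yang, and W. W. Cohen. Differentiable learning of logical rules for knowledge base reasoning. *NeurIPS*, 2017.

## A EXTENDED RELATED WORKS

**Faithful Rule Learning.** The closest results are those of Wang et al. (2024) for binary predicates and of the MC paper for tables. Cutoffs and the counting of paths by inequalities come from these works. Both give upper bounds using disjunctions. We know of no earlier lower bound that is superpolynomial in the cutoff at a fixed schema and depth, and of no earlier quasi-polynomial translation into one-step Datalog.

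**Conjunctive Queries.** The rules for one head predicate form a union of conjunctive queries with inequalities. Bonifati et al. (2021) study the evaluation of queries that count up to a threshold. Koutris et al. (2014) study the evaluation of queries with inequalities and relate it to list colouring. Without inequalities, one can bound the size of a union from below by exhibiting homomorphically incomparable minimal witnesses, as Barceló et al. (2019) do. With inequalities, one rule can cover many different minimal databases, so counting them is not enough.

**Proof Techniques.** Using a direct product to generalise two examples is classical (Plotkin, 1970; ten Cate & Dalmau, 2015). Our lower bound combines it with a quotient that preserves inequalities and with the greedy code construction of Gilbert (1952). Splitting relations into nearly regular pieces is also standard (Alon et al., 2007; Abo Khamis et al., 2017). The degree gadget uses the usual encoding of clauses by 3-colouring (Garey et al., 1976). Its use of earlier vertices in a sorted list as substitutes for later ones is borrowed from linear grouping in bin packing (Fernandez de la Vega & Lueker, 1981).

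## B PROOFS

### Proof of Lemma 3.2

**Score on $\mathcal D_S$.** Give the constants of $B_i^\tau$ level $i$, and give $f_i$ level $i-\frac12$. Moving between two positions of a block fact raises the level by at most one. It raises it by exactly one only when moving from the position $p$ to the position $q$ used to create that fact.

A path of length at most $L$ from $c_s$ to $c$ must raise the level at every step by one. It therefore stays in one block and matches only that block's schema. Each block has $m_\omega M^n$ such paths. By (1), the $k$ blocks give a score above $A\beta$.

**The Shrunken Product.** Suppose a rule $\rho$ avoids the constants of both databases and derives $F[c]$ on both, using substitutions $\sigma$ and $\sigma'$. Then its atoms contain no constants.

Define a map $\pi$ on pairs $(u,u')$ of constants of $\mathcal D_S$ and $\mathcal D_{S'}$. If $u\in B_i^\tau$ and $u'\in B_i^{\tau'}$ for the same $i\in\{1,\dots,r\}$, put

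$$\pi(u,u')=\begin{cases}(\tau,\tau',i,u)&\text{if }|B_i^\tau|\le|B_i^{\tau'}|,\\(\tau,\tau',i,u')&\text{otherwise.}\end{cases}$$

For every other pair, put $\pi(u,u')=(u,u')$. We regard these values as new constants that do not occur in $\rho$. Two pairs with the same value agree in at least one coordinate. They also have the same pair of levels, so each value has a well-defined pair of levels.

Build a database $\mathcal D^*$ as follows. For every fact of $\mathcal D_S$ and every fact of $\mathcal D_{S'}$ with the same predicate, include the fact obtained by applying $\pi$ position by position. This gives one incomplete fact $F^*$, with constants $(c_s,c_s)$. Also include $P_h(z,\dots,z)$ for each value $z$ of $\pi$, so that all values occur in $\mathcal D^*$.

The substitution $x\mapsto\pi(x\sigma,x\sigma')$ satisfies all body atoms of $\rho$ in $\mathcal D^*$. Two variables joined by an inequality have pairs that differ in both coordinates, so their values under $\pi$ differ. Inequalities involving constants remain true as well. Hence $\rho$ derives $F^*[(c,c)]$.

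**Score on $\mathcal D^*$.** Consider a path from $(c_s,c_s)$ to $(c,c)$ that matches a schema $\omega$ of length at most $L$. Each step must raise both levels by one. Each step therefore comes from a pair of block facts, both traversed from their position $p$ to their position $q$. It follows that the inner constants of the path have the form $(\tau,\tau',i,\cdot)$ for one fixed pair

$$\tau=(s,\omega,\alpha)\in S,\qquad\tau'=(s,\omega,\alpha')\in S'.$$

The number of paths for this pair is at most

$$\prod_{i=1}^r\min\{|B_i^\tau|,|B_i^{\tau'}|\}=m_\omega M^{n-j},\qquad\text{where } j=\tfrac12\|\alpha-\alpha'\|_1.$$

By (1), they contribute at most $(2A\beta/k)M^{-j}$ to the score.

The pairs with $j=0$ correspond to $S\cap S'$. For a given $\tau$ and $j\ge1$, there are at most $r^{2j}$ choices of $\alpha'$, since $\alpha'$ arises from $\alpha$ by moving $j$ units between coordinates. Also, $\sum_{j\ge1}(r^2/M)^j\le2r^2/M\le1/(8A)$. Therefore

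$$\mathrm{score}(F^*,(c,c))\le\frac{2A\beta}k\Big(|S\cap S'|+\frac k{8A}\Big)\le\frac\beta2 .$$

The model does not predict the derived fact, so $\rho$ is unsound. $\square$

### Proof of Theorem 3.1

Choose $k$ disjoint groups of $q_0$ types. Consider the $q_0^k$ sets that contain one type from each group, and put $j=\lceil k/(8A)\rceil$. The number of these sets that share at least $j$ types with a given one is at most

$$\binom kjq_0^{k-j}\le\Big(\frac{ek}{jq_0}\Big)^jq_0^k\le\Big(\frac{8eA}{q_0}\Big)^jq_0^k\le2^{-j}q_0^k.$$

Greedy selection thus gives at least $2^j$ sets whose pairwise intersections have size at most $j-1<k/(8A)$.

Given an $A$-faithful program, build the corresponding databases from constants that it does not mention. By Lemma 3.2, the program derives $F[c]$ on each of them, and no rule does so on two. Hence it has at least $2^j$ rules.

Finally, $k\ge T/(2q_0)$, $T\ge g\,n^{r-1}/(r-1)!$ and $n=\Omega(\log C)$. Since $r-1=L-2$, we obtain $j\ge\gamma g\log^{L-2}C$ for some $\gamma=\gamma(L,A)>0$. $\square$

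### Proof of Lemma 4.2

The head is the $P_h$-atom with $y$ in position $t$ and $x_s$ in each position $s\ne t$. The body contains the corresponding $P_h^t$-atom.

For a long channel $(s,\omega)$, take a fresh copy of $Q_\chi$. Add edges from $x_s$ to all variables of its first layer, and from all variables of its last layer to $y$. Turn each edge belonging to a step $(P,p,q)$ into a $P$-atom, with the endpoints in positions $p$ and $q$ and fresh variables elsewhere. Keep the inequalities. For a short channel with $n_\chi=1$, add one such atom from $x_s$ to $y$ if $|\omega|=1$. If $\omega$ is empty, replace $x_s$ by $y$ throughout the rule.

Any grounding of the body restricts to a match of each $Q_\chi$ in $G_\chi$, and it gives each short channel count at least $n_\chi$. The score then exceeds $\beta$, so the rule is sound. Conversely, matches and short-channel counts as in the statement extend to a grounding, because different channels share only head variables. The size bound is immediate. $\square$

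### Proof of Lemma 4.3

Put $V_r^{\mathbf a}=V_r$. For $i=r-1,\dots,1$, let $V_i^{\mathbf a}$ contain the vertices of $V_i$ whose number of successors in $V_{i+1}^{\mathbf a}$ is positive and rounds down to $a_i$. Let $G^{\mathbf a}$ be the induced subgraph. Item 2 holds by definition. Reading a path backwards determines $a_{r-1},\dots,a_1$ uniquely, so the path lies in exactly one piece. This gives item 1.

If $i$ is the last index with $a_i\ne a_i'$, then $V_{i+1}^{\mathbf a}=V_{i+1}^{\mathbf a'}$. Hence $V_i^{\mathbf a}$ and $V_i^{\mathbf a'}$ are disjoint, which gives item 3.

In any match of a join, the image of $Q^{\mathbf a}$ induces a subgraph with at least $n^{\mathbf a}$ paths. Any two of these subgraphs are disjoint in some layer, so they have no path in common. $\square$

### Proof of Theorem 4.4

If $\beta=0$, one rule per channel, asking for a single path, is faithful. Assume $\beta>0$. We may also assume $A\le2$, since decreasing $A$ strengthens the requirement. Choose $0<\varepsilon\le1$ and an integer $p\ge1$ with $(1+\varepsilon)^L(1+1/p)\le A$.

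**Construction.** Fix $(h,t)$. An *item* is either a short channel, or a long channel together with a vector $\mathbf a$ of $\varepsilon$-grid values up to $2C$ indexing one of its pieces. Such a vector has at most $L-2$ entries. The number $J$ of items is therefore $O((\nu-1)\kappa^L\log^{L-2}C)$. If $J=0$, no rules are needed.

Give a short item $\iota=\chi$ the unit value $u_\iota=\mathrm{wt}(\chi)$. Give a long item $\iota=(\chi,\mathbf a)$ the unit value $u_\iota=\mathrm{wt}(\chi)\prod_ia_i$. The *forest* with $m$ roots for a long item has $m$ pairwise unequal variables in layer $1$. Each of its variables in a non-final layer $i$ has $a_i$ pairwise unequal children. This pattern certifies $m\prod_ia_i$.

Put $\xi=\beta/(pJ)$. For every vector $(k_\iota)$ of nonnegative integers with sum $pJ+1$, let $m_\iota=\lceil k_\iota\xi/u_\iota\rceil$. Discard the vector if a short item has $m_\iota>1$. Otherwise, form the rule of Lemma 4.2 from the following data. A short channel receives the number $m_\iota$. A long channel receives the join of the forests of its items, with $m_\iota$ roots for item $\iota$.

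**Soundness.** We have $\sum_\iota m_\iota u_\iota\ge(pJ+1)\xi>\beta$, as Lemma 4.2 requires.

**Completeness.** Suppose the score exceeds $A\beta$. Replace each $G_\chi$ by the union of $\min\{N(G_\chi),2C\}$ of its paths. Its layers now have at most $2C$ vertices. The weighted sum of the counts still exceeds $A\beta$, because $2C\,\mathrm{wt}(\chi)>2\beta$ for each long channel.

Apply Lemma 4.3. For a long item, let $\bar m_\iota$ be the size of the first layer of its piece. For a short item, let $\bar m_\iota$ be its count. A piece has at most $(1+\varepsilon)^L\bar m_\iota\prod_ia_i$ paths, so

$$\sum_\iota\bar m_\iota u_\iota>(1+1/p)\beta=(p+1)J\xi .$$

Hence $\sum_\iota\lfloor\bar m_\iota u_\iota/\xi\rfloor\ge pJ+1$. Choose nonnegative integers $k_\iota\le\lfloor\bar m_\iota u_\iota/\xi\rfloor$ with sum $pJ+1$. Then $m_\iota\le\bar m_\iota$ for all items. The vector is not discarded, every forest matches its piece, and the rule fires.

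**Size.** There are at most $\kappa$ pairs $(h,t)$. Each contributes at most $\binom{pJ+J}{J-1}\le2^{(p+1)J}$ rules. Since $k_\iota\xi\le2\beta$, each forest has at most $2C+(2C)^L$ leaves. Each rule thus has size polynomial in $\kappa$ and $C$, which the stated bound absorbs for $L\ge3$. $\square$

### Proof of Lemma 5.3

**Digit Sets.** Put $e(v)=\deg_G(v)-d$, and list $S$ in nonincreasing order of $e$. Split the list into *classes*. The first two vertices, if present, form singleton classes, which we call *initial*. Afterwards, if $m$ vertices have been placed, the next class consists of the next $\lfloor m/2\rfloor$ vertices, or of all remaining vertices if there are fewer. A full class multiplies $m$ by at least $4/3$, so there are at most $3\lambda$ classes.

For a class $R$, put $e_R=\max_{v\in R}e(v)$. An initial class is itself a digit set, with weight $e_R$. Any other class has one digit set for each $j\ge0$ with $2^j\le e_R$, namely

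$$R_j=\{v\in R:\text{bit }j\text{ of }e(v)\text{ is }1\},$$

with weight $2^j$. This gives the formula for $\deg_G$. Each class has total weight at most $2e_R\le2\theta d$, so $\sum_Dw_D\le6\lambda\theta d\le\mu\theta d$.

Name all classes, all digit sets $D$ and all sets $S\setminus D$. The middle expression in (3) equals $d\,\mathrm{sp}(S)+\sum_Dw_D\,\mathrm{sp}(D)$. By (2), $0\le\mathrm{sp}(D)\le\mathrm{sp}(S)$, which proves (3).

**Construction.** To *attach $m$ neighbours* to a variable means to give it $m$ new pairwise unequal neighbours. These are unlabelled successors in the successor version, and predecessors labelled $U$ in the predecessor version.

Introduce pairwise unequal *anchors* $z_v$ for $v\in S$. The anchor $z_v$ has intended image $v$ and is labelled by the class of $v$. If this class is initial, attach $d+e(v)$ neighbours to $z_v$.

Now let $v$ be the $l$-th vertex of a non-initial class $R$. Let $v'$ and $v''$ be the vertices in positions $2l-1$ and $2l$ of the whole list. They precede $R$, so $e(v')\ge e_R$. For distinct $v\in R$, the triples $\{v,v',v''\}$ are disjoint. Introduce the following variables for $v$, in the layer of $S$.

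- For $1\le m\le e_R$, a *port* $x_m$ labelled $S$, with $d+m$ neighbours attached. Its intended image is $v$ if $m\le e(v)$, and $v'$ otherwise.
- For each digit set $R_j$, a *blocker* $o_j$ labelled $S\setminus R_j$. Its intended image is $v$ if $v\notin R_j$, and $v'$ otherwise.

Make all ports and blockers unequal to $z_{v''}$. For each nonempty set $I$ of digit indices of $R$, put $m(I)=\sum_{j\in I}2^j$ and form a *clause*. Its inputs are the blockers $o_j$ with $j\in I$, together with $x_{m(I)}$ if $m(I)\le e_R$.

A clause with inputs $y_1,\dots,y_n$ is implemented as follows. Put $t_1=y_1$. For $2\le i\le n$, add three pairwise unequal variables $g_i,g_i',t_i$ labelled $S$, with $g_i\not\approx t_{i-1}$ and $g_i'\not\approx y_i$. Finally, add $t_n\not\approx z_{v'}$.

The ports, blockers and clause variables are the *local variables* of $v$. Make them unequal to every anchor other than $z_v$, $z_{v'}$ and $z_{v''}$. Also make them unequal to all local variables of the other vertices of $R$.

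There are $C^{O(1)}$ variables. Apart from (N1) and (N2), the construction depends only on $|S|$, $d$ and the numbers $e_R$.

**Completeness.** The intended image of every port has enough neighbours. Every clause has an input with intended image $v$. Indeed, if none of its blockers does, then all bits in $I$ are set in $e(v)$. Thus $m(I)\le e(v)$, and the port $x_{m(I)}$ has intended image $v$.

Map $t_i$ to $v$ if one of $y_1,\dots,y_i$ is mapped to $v$, and to $v'$ otherwise. If $t_i$ is mapped to $v'$, map $g_i$ and $g_i'$ to $v$ and $v''$. Otherwise, one of $t_{i-1}$ and $y_i$ is mapped to $v$. Map the corresponding variable among $g_i,g_i'$ to $v'$, and the other to $v''$. All inequalities hold, since the local variables of $v$ stay in $\{v,v',v''\}$.

**Soundness.** Fix a match. Exactly $\mathrm{sp}(S)$ vertices of $S^*$ are not images of anchors; call them *spare*. Call $z_v$ *defeated* if a local variable of $v$ is mapped to a spare vertex. Within one class, different vertices have local variables with disjoint images. Each class thus has at most $\mathrm{sp}(S)$ defeated anchors. Spare vertices and images of defeated anchors number at most $(3\lambda+1)\mathrm{sp}(S)\le\mu\,\mathrm{sp}(S)$.

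It remains to show that the image $u$ of an undefeated anchor $z_v$ is not overclaimed. Let $R$ be the class of $v$. By (N2), $u\notin D^*$ for every digit set $D$ of another class. If $R$ is initial, the attached neighbours give $\deg_H(u)\ge d+e_R\ge\mathrm{cl}(u)$.

Otherwise, all local variables of $v$ are mapped into $\{u,u',u''\}$, the images of $z_v$, $z_{v'}$ and $z_{v''}$. Ports and blockers are mapped into $\{u,u'\}$. If all inputs of a clause were mapped to $u'$, the triangles would successively force each $t_i$ to $u'$. This contradicts $t_n\not\approx z_{v'}$, so every clause has an input mapped to $u$.

Let $I=\{j:u\in R_j^*\}$, so that $\mathrm{cl}(u)=d+m(I)$. Suppose $I\ne\emptyset$. For $j\in I$, the image of $o_j$ lies in $(S\setminus R_j)^*$ and hence differs from $u$. The clause for $I$ must therefore have the port $x_{m(I)}$ as an input, mapped to $u$. Thus $\deg_H(u)\ge d+m(I)$.

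To cover $I=\emptyset$, the gadget also attaches $d$ neighbours to every anchor. The intended images allow this, since all degrees in $S$ are at least $d$. Then $\deg_H(u)\ge d=\mathrm{cl}(u)$ in this case too. $\square$

### Proof of Proposition 5.2

The case $r=1$ is clear. Let $r\ge2$ and assume the proposition for fewer layers. Lemma 4.3 produces $\lambda^{O(1)}$ pieces, so it suffices to treat the pattern of Section 5.2 for one nonempty piece $G$.

**Size.** There are $\lambda^{O(1)}$ named sets and gadgets. The pattern is determined by:

- the numbers $a_i$ and the parameters of the gadgets;
- the roles and sizes of the named sets;
- the inclusion and disjointness relations among the named sets;
- the descriptions of the patterns in stage 3.

These take $\lambda^{O(1)}$ bits. Stages 1–3 create $C^{O(1)}$ variables. Processing one layer in stage 4 or 5 multiplies their number by at most $C^{O(1)}$.

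**Completeness.** Lemma 5.3 supplies intended images for stages 1 and 2, and the induction hypothesis supplies them for the patterns of stage 3. The variables for (N1) are mapped bijectively onto their label. In stage 4, a variable with label contained in $W_{U,d}$ has its intended image in $W_{U,d}$, and this vertex has at least $d$ predecessors in $U$. In stage 5, every vertex of layer $i$ has at least $a_i$ successors. Finally, (N2) holds because labels contain intended images. So the pattern matches $G$.

**Soundness.** Fix a match in a graph $H$ with layers $H_1,\dots,H_r$. We may restrict $H$ to the image of the match. Let $B_G(v)$ and $B_H(v)$ count the paths from the first layer to $v$, and extend this notation to sets by summation. Put

$$X_i=B_H(H_i)-B_G(V_i).$$

We must show $X_r\ge0$. Write $\mathrm{out}_G$ and $\mathrm{out}_H$ for out-degrees, and $x^+=\max\{x,0\}$. The construction gives three facts.

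- **(a)** By stage 5, $\mathrm{out}_H(u)\ge a_i$ for all $u\in H_i$ with $i<r$.
- **(b)** By stage 4, each vertex of $W_{U,d}^*$ has at least $d$ predecessors in $U^*$. By induction on the layer, $B_H(u)\ge b(U)$ for every cell $U$ and every $u\in U^*$.
- **(c)** For every $Z$ treated in stage 3, $B_H(Z^*)\ge B_G(Z)$. Indeed, its pattern is matched in the subgraph with layers $H_1,\dots,H_{i-1},Z^*$.

The sets $U^*$ for the cells of a layer are disjoint. For $u\in H_i$ with $i<r$, define the *overflow*

$$\mathrm{ov}(u)=\begin{cases}(B_H(u)-K_i\,b(U))^+&\text{if }u\in U^*\text{ for a cell }U,\\B_H(u)&\text{otherwise.}\end{cases}$$

We prove by induction on $i<r$ that

$$\sum_{U}b(U)\,\mathrm{sp}(U)\le K_iX_i\qquad\text{and}\qquad\sum_{u\in H_i}\mathrm{ov}(u)\le K_iX_i, \tag{5}$$

where $U$ ranges over the cells of layer $i$. In particular, (5) implies $X_i\ge0$. For $i=1$, the two sums are $|V_1^*|-|V_1|$ and $|H_1|-|V_1^*|$. They are nonnegative and add up to $X_1$.

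Assume (5) for some $i<r$. Abbreviate $K=K_i$, $a=a_i$, $X=X_i$ and $X'=X_{i+1}$.

*Step 1: the gain exceeds the loss.* For $u\in U^*$, let $\mathrm{cl}(u)$ be the degree claimed by the successor gadget of $U$. For all other $u\in H_i$, put $\mathrm{cl}(u)=a$. Then $\mathrm{cl}(u)\le(1+\mu\varepsilon)a\le2a$. Let $D$ range over the stage-1 digit sets of layer $i$. By (c) and Lemma 5.3,

$$\begin{aligned}\sum_{u\in H_i}B_H(u)\,\mathrm{cl}(u)&=aB_H(H_i)+\sum_Dw_DB_H(D^*)\\&\ge aX+aB_G(V_i)+\sum_Dw_DB_G(D)=aX+B_G(V_{i+1}).\end{aligned}$$

Let $O$ be the set of overclaimed vertices of $H_i$. By (a), each lies in some $U^*$ and falls short of its claim by at most $\mu\varepsilon a$. Each $U^*$ contains at most $\mu\,\mathrm{sp}(U)$ of them. Hence (5) gives

$$B_H(O)\le\sum_{u\in H_i}\mathrm{ov}(u)+K\mu\sum_Ub(U)\,\mathrm{sp}(U)\le2\mu K^2X.$$

Put $E=\sum_{u\in H_i}B_H(u)(\mathrm{out}_H(u)-\mathrm{cl}(u))^+$. Since $B_H(H_{i+1})=\sum_{u\in H_i}B_H(u)\,\mathrm{out}_H(u)$, the choice of $\varepsilon$ yields

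$$X'\ge aX+E-2\mu^2K^2\varepsilon\,aX\ge aX/2+E\ge0. \tag{6}$$

If $i=r-1$, this is the desired conclusion. Otherwise we must establish (5) for $i+1$. We will use the following consequence of (6):

$$E+2aKX\le4KX'. \tag{7}$$

*Step 2: there are few additional edges.* For each cell $U$ of layer $i$, put

$$Y_U=\sum_{u\in U^*}\mathrm{out}_H(u)-\sum_{u\in U}\mathrm{out}_G(u).$$

The upper bound in (3) gives $Y_U\le\sum_{u\in U^*}(\mathrm{out}_H(u)-\mathrm{cl}(u))^++2a\,\mathrm{sp}(U)$. Multiply by $b(U)$ and sum over $U$. By (b), (5) and (7),

$$\sum_Ub(U)Y_U\le E+2aKX\le4KX'. \tag{8}$$

We now count the same edges at their other ends. For $v\in H_{i+1}$, let $\mathrm{in}_U(v)$ be its number of predecessors in $U^*$. For fixed $U$, the sets $W_{U,d}^*$ are disjoint. Put $d_U(v)=d$ if $v\in W_{U,d}^*$, and $d_U(v)=0$ if there is no such $d$. Let $x_U(v)=(\mathrm{in}_U(v)-2d_U(v))^+$.

On $W_{U,d}^*$, the degree claimed by the predecessor gadget is at most $(1+\mu\eta)d\le2d$. So $\mathrm{in}_U(v)$ is at least this claimed degree plus $x_U(v)$, unless $v$ is overclaimed. An overclaimed vertex has $x_U(v)=0$, and by (b) it falls short by at most $\mu\eta d$. The total shortfall on $W_{U,d}^*$ is therefore at most $\mu^2\eta d\,\mathrm{sp}(W_{U,d})=d\,\mathrm{sp}(W_{U,d})/2$.

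Outside the sets $W_{U,d}^*$ we have $\mathrm{in}_U(v)=x_U(v)$. In $G$, every edge leaving $U$ ends in exactly one $W_{U,d}$. The lower bound in (3) now gives

$$Y_U\ge\frac12\sum_dd\,\mathrm{sp}(W_{U,d})+\sum_{v\in H_{i+1}}x_U(v). \tag{9}$$

*Step 3: surplus in the next layer.* A cell $U'$ arising from $(U,d)$ has $b(U')=d\,b(U)$, and $\mathrm{sp}(U')\le\mathrm{sp}(W_{U,d})$ by (2). Different cells arise from different pairs. By (8) and (9),

$$\sum_{U'}b(U')\,\mathrm{sp}(U')\le2\sum_Ub(U)Y_U\le8KX'\le K_{i+1}X'.$$

*Step 4: overflow in the next layer.* Let $v\in U'^*$ for a cell $U'$ of layer $i+1$. Summing over the predecessors $u$ of $v$ gives

$$B_H(v)\le\sum_{u\to v}\mathrm{ov}(u)+K\sum_Ub(U)\big(2d_U(v)+x_U(v)\big).$$

If $d_U(v)=d>0$, then $U'^*$ meets $W_{U,d}^*$. By (N2), $U'$ meets $W_{U,d}$, so (4) gives $d\,b(U)\le b(U')$. The terms involving $d_U(v)$ thus total at most $2Kn_0\,b(U')\le K_{i+1}b(U')$. Hence

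$$\mathrm{ov}(v)\le\sum_{u\to v}\mathrm{ov}(u)+K\sum_Ub(U)\,x_U(v).$$

Sum this over all $v$ that lie in some $U'^*$. By (8) and (9), the second terms total at most $4K^2X'$. Using $\mathrm{ov}(u)\le B_H(u)$, $\mathrm{cl}(u)\le2a$, (5) and (7), the first terms total at most

$$\sum_{u\in H_i}\mathrm{ov}(u)\,\mathrm{out}_H(u)\le2a\sum_{u\in H_i}\mathrm{ov}(u)+E\le4KX'.$$

By (c), the sets $U'^*$ together receive at least $B_G(V_{i+1})$ paths. The remaining vertices of $H_{i+1}$ therefore have total overflow at most $X'$. Altogether,

$$\sum_{v\in H_{i+1}}\mathrm{ov}(v)\le(4K^2+4K+1)X'\le K_{i+1}X'.$$

This proves (5) for all $i<r$. Inequality (6) with $i=r-1$ gives $N(H)\ge N(G)$. $\square$

### Proof of Theorem 5.1

For each $1\le r\le L-1$, list the pairs $(Q(G),N(G))$, up to renaming, as $G$ ranges over the graphs in Proposition 5.2. Since $N(G)\le C^r$, each list has $2^{\lambda^{O(1)}}$ entries.

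For each $(h,t)$, consider all ways of choosing an entry $(Q_\chi,n_\chi)$ with the right number of layers for every long channel, and $n_\chi\in\{0,1\}$ for every short channel. Whenever $\sum_\chi\mathrm{wt}(\chi)n_\chi>\beta$, include the rule of Lemma 4.2.

**Soundness and Size.** Every included rule is sound and has size polynomial in $C$ and $\kappa$. There are at most $\kappa$ pairs $(h,t)$, each with $O((\nu-1)\kappa^L)$ channels. This gives the stated size bound.

**Completeness.** Suppose the model predicts $F[c]$. For each long channel, let $G_\chi'$ be the union of $\min\{N(G_\chi),C\}$ paths of $G_\chi$, and choose the entry $(Q(G_\chi'),N(G_\chi'))$. For each short channel, choose its count. If some long channel has count at least $C$, its chosen entry alone contributes more than $\beta$. Otherwise all counts are preserved, and the weighted sum equals the score. In both cases the corresponding rule belongs to the program, and it derives $F[c]$. $\square$
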